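# Spike count variability of inhibitory neuron with delayed feedback. Role of the feedback line capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binding neuron with threshold $N$ is driven by a Poisson stream and is reset by its own spikes through a delay line. The existing exact theory of this circuit lets the line hold one impulse. We let it hold $k$ impulses and study the long-time Fano factor $F$ of the spike count. Time is measured in mean interspike intervals of the neuron without feedback, and $N\to\infty$ at fixed memory duration $\tau>1$ and fixed non-integer delay $\Delta>2$. Without feedback, and for $k=1$, $F$ is of order $1/N$. We prove that for every $k\ge2$ it tends to infinity. It is of order $N$ if $2\le k<\Delta$, and we find the constant for $k=2$. It is at least $N^{1/2-o(1)}$ if $k>\Delta$, which includes the line that accepts every spike. For $k=1$, the infimum of $F$ over all delays is $(8+o(1))\ln N/N^2$.

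**Keywords:** Inhibitory neuron; Delayed feedback; Poisson process; Fano factor; Line capacity

## 1. Introduction

Many inhibitory neurons form synapses on themselves [1]. Vidybida and Kravchuk [16] modelled this by a binding neuron (BN) whose output returns after a delay and erases its memory. For threshold 2 they found the interspike interval (ISI) density, its mean and its coefficient of variation (CV). They observed that the feedback changes the CV little. Later work proved that the ISI sequence is non-Markov [7], and extended the density formulas to other neurons [17] and to renewal input [13].

In all these papers the line refuses a spike while it carries an earlier one. This convention also underlies the correction $1/(4\Delta)$ to the firing rate at strong input found in [16]. It is natural to ask whether the convention affects the *reliability* of the rate. If the neuron itself is very regular, must its spike count under self-inhibition be regular too?

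Related effects are known in other models. Delayed feedback can reduce the phase diffusion of an oscillator [5]. Delayed loops can support several spike patterns [3, 10], between which noise induces transitions [4, 6]. Switching between two rates produces giant Fano factors under positive feedback [8]. Our lower bounds use this general idea of slow switching. We know of no earlier result on how count variability depends on the line capacity.

In this paper we answer the question for a BN with large threshold $N$. We fix its memory $\tau>1$ and a non-integer delay $\Delta>2$, both in units of the mean ISI without feedback. The long-time Fano factor behaves as follows.

| Capacity $k$ | Fano factor as $N\to\infty$ |
|---|---|
| no feedback, or $k=1$ | of order $1/N$ |
| $2\le k<\Delta$ | of order $N$ |
| $\Delta<k\le\infty$ | at least $N^{1/2-o(1)}$ |

Thus, once the line can hold a second impulse, count variability diverges as the neuron's own noise vanishes.

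## 2. Methods

### 2.1. BN without feedback

The BN receives a Poisson stream of intensity $\lambda$ and stores each impulse for a time $\tau$. When it holds $N$ impulses, it fires and clears its memory. Let $T$ be its ISI without feedback. We fix $\tau>1$, choose $\lambda$ so that $\mathsf ET=1$, and write
$$T=1+\varepsilon\xi,\qquad \mathsf E\xi=0,\quad \mathsf E\xi^2=1.$$

Let $\Gamma$ be the arrival time of the $N$th input. Then $T\ge\Gamma$, with equality if $\Gamma<\tau$, and $\mathsf P(T>j\tau)\le\mathsf P(\Gamma>\tau)^j$. Since $\lambda\ge N$, both $\mathsf P(T\ne\Gamma)$ and each moment of $T-\Gamma$ are exponentially small in $N$. Therefore $\varepsilon^2\sim1/N$, and $T$ inherits two properties of the gamma distribution:

* **(P1)** Every moment of $\xi$ stays bounded as $N\to\infty$.
* **(P2)** For independent copies of $\xi$, the law of $j^{-1/2}(\xi_1+\dots+\xi_j)$ tends to the standard normal law in total variation, uniformly in $1\le j\le N^2$.

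By (P1), $\xi$ can be *truncated* at a large level $b$. This means changing it on an event of probability $O(b^{-p})$, for every $p$, so that $|\xi|\le b$, the mean stays zero, and the variance is $1+O(b^{-p})$.

Let $\nu(t)$ be the number of partial sums of independent copies $T_1,T_2,\dots$ of $T$ that lie in $]0;t]$. Wald's identity and Lorden's inequality [9] give
$$\max(1,t)\le 1+\mathsf E\nu(t)\le t+1+\varepsilon^2. \tag{1}$$

Below, $N$ is large. The letters $c,C$ denote positive constants independent of $N$ and of the initial state.

### 2.2. Feedback line action

A spike enters the line if the line holds fewer than $k$ impulses, where $1\le k\le\infty$. After the delay $\Delta$ it is *delivered* and empties the neuron. The case $k=1$ is the model of [16]. Put
$$L=\Delta+1,\qquad n=\lfloor\Delta\rfloor,\qquad\theta=\Delta-n,\qquad q=\min(k,n+1).$$

After each spike or delivery the neuron starts afresh. So we may draw an independent copy of $T$ at each such moment, and discard it if a delivery comes first.

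Suppose that just after a delivery the line holds $m-1$ impulses, with times to live $g_1,\ g_1+g_2,\ \dots$. Define $g_0\ge1$ by $g_0+\dots+g_{m-1}=L$. The *state* is the list of *gaps* $(g_0;g_1,\dots,g_{m-1})$. A *step* lasts until the next delivery.

For $m\ge2$ a step has duration $g_1$ and contains $\nu=\nu(g_1)$ spikes. Of these, the first $\alpha=\min(\nu,k-m+1)$ enter the line. The next state is
$$
\begin{aligned}
&(1+g_1-T_1-\dots-T_\alpha;\ g_2,\dots,g_{m-1},\ g_0+T_1-1,\ T_2,\dots,T_\alpha),&&\nu\ge1,\\
&(g_0+g_1;\ g_2,\dots,g_{m-1}),&&\nu=0.
\end{aligned}\tag{2}
$$
For $m=1$ the line is empty. The step then has duration $T_0+\Delta$, where $T_0$ is one more draw, and contains $1+\nu(\Delta)$ spikes. It leads to
$$(L-T_1-\dots-T_\alpha;\ T_1,\dots,T_\alpha),\qquad\alpha=\min(\nu(\Delta),k-1).\tag{3}$$

We regard the gaps as individuals arranged on a ring. In (2) the gap $g_1$ is *tested*. If $\nu\ge1$, it passes, gives birth to $\alpha-1$ new gaps and moves to position 0. If $\nu=0$, it *fails* and is absorbed by its predecessor, which becomes
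$$g_0+1+\varepsilon\xi_1-\varepsilon\omega,\qquad \varepsilon\omega=T_1-g_1>0.\tag{4}$$
We call $\omega$ the *payment* made by the predecessor.

### 2.3. Derivation outline

The states $X_0,X_1,\dots$ form a Markov chain. An input pause of length $\Delta$ empties the line. So the chain splits into independent cycles between visits to $m=1$, and for fixed $N$ the duration and spike count of a cycle have all moments.

Let $\pi$ be the stationary law, $\lambda_o$ the output rate, and $\bar\nu$ the stationary mean number of spikes per step. Each delivery comes from a spike, so (1) gives $1\le\bar\nu\le C$. For one step put
$$W=(\text{number of spikes})-\lambda_o\cdot(\text{duration}).$$
The variance theorem for regenerative processes [14] gives
$$F:=\lim_{t\to\infty}\frac{\operatorname{Var}(\text{spikes in }[0;t])}{\mathsf E(\text{spikes in }[0;t])}=\frac{\sigma^2(W)}{\bar\nu},\qquad
\sigma^2(W)=\frac{\mathsf E\big(\sum_{\rm cycle}W\big)^2}{\mathsf E(\text{steps in a cycle})}.\tag{5}$$
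Without feedback, $F=\varepsilon^2$.

We show that the gaps diffuse on a scale of $\varepsilon^{-2}$ steps and visit regions with different firing rates. The main work is to estimate the stationary weight of these regions.

## 3. Main calculation

In this section $k\ge2$, and $\Delta>2$ is fixed and not an integer.

### 3.1. Regular steps

Put $\beta=\sqrt\varepsilon$. Call a draw *good* if $|T-1|\le\beta$. Call a state *tame* if all its gaps are at least $1-\beta$. A tame state has at most $q$ gaps, and good draws preserve tameness. By (P1), all draws in $C\varepsilon^{-2}$ steps are good with probability $1-o(1)$. Also,
$$\pi(\text{tame})\to1.\tag{6}$$
Indeed, $g_1$ is at least as long as the draw that produced the later of the two spikes it separates. By (1), the mean number of draws per step is bounded. Hence steps with $g_1<1-\beta$ have frequency $o(1)$. In a non-tame state the first short gap has index at most $n+1$, so it becomes $g_1$ within $n$ steps. This gives (6).

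Let $D_q$ be the set of states with $q$ gaps, all greater than 1. For $2\le m<q$, let $D_m$ be the set of states with $m$ gaps, all in $]1;2[$. These sets are convex. On a compact subset of $D_m$, good draws make every step *regular*, that is, $\alpha=1$:
$$(g_0;g_1,\dots,g_{m-1})\to(g_1-\varepsilon\xi;\ g_2,\dots,g_{m-1},\ g_0+\varepsilon\xi).$$
A *round* of $m$ regular steps restores the order of the list. If $\xi_i$ comes from the first draw of its $i$th step and $\xi_0=\xi_m$, then
$$g_i\to g_i+\varepsilon(\xi_{i+1}-\xi_i),\qquad \text{duration of the round}=L+\varepsilon\xi_1.\tag{7}$$
If no gap is near an integer, the round contains $I=\sum_i\lfloor g_i\rfloor$ spikes.

The walk (7) is nondegenerate on the hyperplane $\sum g_i=L$. Donsker's theorem [2] therefore gives the following property.

**Steering.** Fix $0<s<s'$, a compact $\mathcal C\subset D_m$, and a nonempty open $O\subset D_m$ invariant under cyclic shifts. From any state in $\mathcal C$, with probability at least $c$, the chain lies in $O$ at all steps between $s\varepsilon^{-2}$ and $s'\varepsilon^{-2}$.

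Target sets below are always taken together with their cyclic shifts.

### 3.2. Filling of the line

We must exclude that the chain stays near the boundary, where gaps keep failing. To do so we *mark* some gaps and follow their fractional parts $\{g\}$. Put
$$H=L-\sum_{\rm marked}(1+\{g\})=\sum_{\rm unmarked}g+\sum_{\rm marked}(\lfloor g\rfloor-1).$$

**Lemma 1.** *There is $C_0$, depending only on $q$, with the following property. Fix $\delta,\gamma>0$ with $2C_0\gamma\le\delta$. Suppose that a tame state has between $1$ and $q-1$ marked gaps, each at distance at least $\delta$ from the integers, and that $H\ge1/2$. Then, with probability at least $1/5$, within $C\varepsilon^{-2}$ steps $H$ grows by an amount in $[\gamma;2\gamma]$, while each marked fractional part changes by at most $C_0\gamma$.*

*Proof.* Truncate so that all draws are good. A marked gap that stays away from the integers cannot fail, and its number of births at a test is known beforehand. By (2)–(4), its fractional part changes by a *noise* minus $\varepsilon$ times its payments. The noise is a martingale: a sum of terms $\pm\varepsilon\xi$ whose signs are fixed before the step. So the increment of $H$ is a martingale $Y$ plus a nondecreasing term.

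The increment of $Y$ vanishes identically only if $g_0,g_1$ are both unmarked, or both marked with $\alpha=1$. Within $q$ steps a marked gap occupies position 0. If $q$ steps with vanishing increment followed, all gaps would be marked and none would give birth. As their number is below $k$, all would be less than 2, giving $H=0$. Hence, while $H>0$, at least one in any $2q$ consecutive steps adds conditional variance at least $\varepsilon^2/2$ to $Y$.

Stop as soon as $H$ has grown by $\gamma$, or $Y\le-\gamma$, or some marked noise exceeds $(C_0-4)\gamma$ in absolute value. Up to this time $|Y|\le\gamma+O(\beta)$ and the nondecreasing term is at most $4\gamma$. So marked fractional parts move by at most $C_0\gamma$, and the description above remains valid.

Optional stopping for $Y^2$ bounds the mean stopping time by $C_1\gamma^2\varepsilon^{-2}$, where $C_1$ depends only on $q$. Optional stopping for $Y$ bounds the probability of the second alternative by $1/2+o(1)$. Doob's inequality bounds that of the third by $1/8$ if $C_0$ is large. The stopping time exceeds $8C_1\gamma^2\varepsilon^{-2}$ with probability at most $1/8$. The remaining probability is at least $1/4-o(1)$. ∎

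**Lemma 2.** *For each nonempty open shift-invariant $O\subset D_q$ there is $t_1\le C\varepsilon^{-2}$ such that $\mathsf P_x(X_{t_1}\in O)\ge c$ for all tame $x$. In particular, $\pi(O)\ge c$.*

*Proof.* Each operation below takes $O(\varepsilon^{-2})$ steps and succeeds with probability at least $c$. The number of operations is bounded.

First we *settle* the state. Since $L$ is not an integer, some gap is at distance at least $c$ from the integers. Mark it. As long as fewer than $q$ gaps are marked and $H\neq0$, we have $H\ge1-\beta$. Choose a small constant $\gamma$, and mark an unmarked gap at distance at least $\gamma/(4q)$ from the integers.

If there is no such gap, $H$ is within $\gamma/4$ of an integer. Lemma 1 then moves $H$ to distance at least $3\gamma/4$ from the integers, after which such a gap exists.

After at most $q$ repetitions all gaps are marked, and the state lies in a fixed compact subset of some $D_m$. The successive values of $\gamma$ can be chosen so that the initially marked fractional parts change by less than any prescribed constant.

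Suppose that $m<q$. Then $m+1<L<2m$, so $g_*=(L-2)/(m-1)$ lies in $]1;2[$. Fix a $\gamma$ admissible in Lemma 1 for gaps near $g_*$. Steer one gap into $]2-\gamma/4;2[$ and the others close to $g_*$, and mark only those others. Lemma 1 raises $H$ above $2+3\gamma/4$.

Now settle again, keeping the value of $H$ computed from these $m-1$ gaps above 2. In the resulting state either there are $q$ gaps, or all gaps are below 2. In the latter case that value of $H$ is the sum of the remaining gaps, so there are at least two of them. In both cases $m$ has increased.

Thus we reach a fixed compact subset of $D_q$. Steering and (6) finish the proof. ∎

### 3.3. Bounds for the variance

**Lemma 3.** *Let $\mathcal C\subset D_m$ be a compact set on which no gap is an integer and $I$ is constant. Then*
$$\sigma^2(W)\ge c\,\varepsilon^{-2}\,\pi(\mathcal C)\,(I-\lambda_oL)^2.$$

*Proof.* Let $u(x)$ be the expected sum of $W$ from state $x$ until the line is empty, with $u=0$ at the empty line. Then
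$$M_t=W_1+\dots+W_t+u(X_t)-u(X_0)$$
is a martingale whose increment over a cycle is $\sum_{\rm cycle}W$. Orthogonality of its increments gives $\mathsf E_\pi M_t^2=t\,\sigma^2(W)$.

Start two copies of the chain at $x\in\mathcal C$. Run one for $j=\lfloor\gamma\varepsilon^{-2}\rfloor$ rounds and the other for $2j$ rounds. For each copy and each $i\le m$, sum the variables $\xi_i$ of (7) over the rounds. By (P2), the copies can be coupled so that their $m$ sums coincide with probability at least $c_0$. Here $c_0>0$ depends only on the overlap of two centred normal laws on $\mathbb R^m$ with variances 1 and 2 per coordinate.

Take $\gamma$ so small that each copy, with probability at least $1-c_0/4$, has only good draws and keeps its gaps away from the integers. With probability at least $c_0/2$, by (7), the copies then end in the same state and their durations differ by exactly $jL$. Their spike counts differ by $jI$, so their values of $M$ differ by $j(I-\lambda_oL)$. Hence
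$$\mathsf E_xM_{mj}^2+\mathsf E_xM_{2mj}^2\ge\tfrac14c_0\,j^2(I-\lambda_oL)^2.$$
Integration over $\mathcal C$ with respect to $\pi$ gives the claim. ∎

**Lemma 4.** *Let $k<\infty$. For a square-integrable function $h$ of one step, the limit $\sigma^2(h)=\lim t^{-1}\operatorname{Var}_\pi(h_1+\dots+h_t)$ exists, agrees with (5) for $h=W$, and satisfies*
$$\sigma^2(h)\le C\varepsilon^{-2}\,\mathsf E_\pi h^2.$$

*Proof.* From any state, $k$ steps with good draws lead to a tame state. By Lemma 2, at a fixed later step the chain is within $\gamma'$ of $(L/q,\dots,L/q)$ with probability at least $c$.

Run $\lfloor\gamma\varepsilon^{-2}\rfloor$ further rounds. Choose first $\gamma$ small, so that these are regular with probability close to 1, and then $\gamma'\ll\sqrt\gamma$. By (7) and (P2), the final laws from any two such points are within $1/2$ in total variation.

So the laws after some $t_0\le C\varepsilon^{-2}$ steps, from any two states, overlap by at least $c$. The chain is therefore uniformly ergodic, and its asymptotic variance equals the cycle expression [11, Ch. 17]. Its uniform mixing coefficients satisfy $\varphi_t\le C(1-c)^{t/t_0}$. Summing the inequality $|\operatorname{Cov}(h_0,h_t)|\le2\varphi_t^{1/2}\mathsf E_\pi h^2$ of [2, §20] gives the bound. ∎

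### 3.4. Loss of one impulse

Let $k>n$, so that $q=n+1\ge3$. Then $I=n+1$ throughout $D_q$, and a different rate must be sought in $D_n$, where $I=n$. A failed gap is normally reborn within $q$ steps. To enter $D_n$ we bring two gaps close to 1 at the same time.

In a state with $q$ gaps, single out two *small* gaps $1+\varepsilon x$ and $1+\varepsilon y$, and call the others *large*. Put
$$r^2=x^2+y^2+\kappa xy,$$
where $\kappa=1$ if the small gaps are neighbours on the ring and $\kappa=0$ otherwise. Call this a *$\rho$-state* if $\rho/2\le r\le\rho$ and $x,y\ge-\rho^{1/8}$. The next lemma is proved in the Appendix.

**Lemma 5.** *For each $A\ge4$ there are $R,C_A,\delta_A>0$ with the following property. Let $R\le\rho\le\delta_A/\varepsilon$, and start from a $\rho$-state whose large gaps exceed $1+\theta/(2q)$. With probability at least $1/(2\ln2A)$, the chain reaches a $(\rho/A)$-state within $C_A\rho^2$ steps, with each large gap changed by at most $C_A\varepsilon\rho$.*

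**Lemma 6.** *For each $\eta>0$ there is a compact $\mathcal C\subset D_n$ with $\pi(\mathcal C)\ge c\,\varepsilon^{1+\eta}$.*

*Proof.* Fix a large $A$ and then a small $\delta$. By Lemma 2, from a tame state we reach, with probability at least $c$, a $(\delta/\varepsilon)$-state whose large gaps are near $1+\theta/(q-2)$. Apply Lemma 5 repeatedly until $r\le R$. This takes at most $\log_A(1/\varepsilon)$ stages.

Next force $x$ to fail at each test and $y$ to pass. Whenever the predecessor of $x$ is large, $x$ is reborn one place earlier on the ring, as described in the Appendix. So after at most $q-1$ failures it is absorbed by $y$.

Write the merged gap as $2-\varepsilon d$. The next step adds $\varepsilon\xi$ to it, so we can force $d\in[R';2R']$ for a large constant $R'$. All this confines a bounded number of variables $\xi$ to unit intervals in a bounded range. By (P2), it has probability at least $c$.

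There are now $n$ gaps. They follow (7) as long as $d\ge\rho/2$ and $|\xi|\le\rho^{1/8}$, where $R'\le\rho\le\delta/\varepsilon$. A Brownian motion started in $[\rho;2\rho]$ reaches $A\rho$ before $\rho/2$ with probability at least $1/(2A-1)$. By Donsker's theorem and (P1), $d$ therefore passes from $[\rho;2\rho]$ to $[A\rho;2A\rho]$ with probability at least $1/(3A)$. After enlarging $C_A$, we may include in this event that the passage takes at most $C_A\rho^2$ steps and moves each gap by at most $C_A\varepsilon\rho$. Repeat until $d$ is of order $\delta/\varepsilon$, again in at most $\log_A(1/\varepsilon)$ stages.

The durations and displacements of the stages are bounded by geometric series, with sums $O(\varepsilon^{-2})$ and $O(C_A\delta)$. For small $\delta$ the large gaps stay near $1+\theta/(q-2)\in\,]1;2[$, so every stage is applicable. We end in a fixed compact subset of $D_n$.

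Steering then places the chain in a compact $\mathcal C\subset D_n$ at a prescribed step. The total probability is at least
$$c\,(6A\ln2A)^{-\log_A(1/\varepsilon)}=c\,\varepsilon^{\,1+\ln(6\ln2A)/\ln A}.$$
Take $A$ large and use (6). ∎

## 4. Results

### 4.1. Line with one impulse

For $k=1$ every step is a cycle. Its spike count $Z=1+\nu(\Delta)$ is independent of its duration $T_0+\Delta$. Hence $\lambda_o=\mathsf EZ/L$. This is the mean ISI formula of [16, 17], whose constant $a$ equals $1/\mathsf EZ$. Equation (5) becomes
$$F=\frac{\operatorname{Var}Z}{\mathsf EZ}+\frac{\varepsilon^2\,\mathsf EZ}{L^2}.\tag{8}$$

Let $\mathcal N$ be the Poisson number of inputs during the delay. Then $\nu(\Delta)\le\lfloor\mathcal N/N\rfloor$, with equality except on an event of probability $O(Le^{-cN})$. For fixed non-integer $\Delta$, it follows that $\mathsf EZ\to n+1$ and that $\operatorname{Var}Z$ is exponentially small.

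To optimize the delay, put $\Delta_*=N/(8\ln N)$ and fix $0<\eta<1$. Cramér's moderate deviation theorem [12] gives, uniformly for $c\Delta_*\le\Delta\le N\ln N$,
$$\mathsf P\big(\pm(\mathcal N-N\Delta)>N/2\big)=N^{-\Delta_*/\Delta+o(1)}.\tag{9}$$

Take $\Delta=j+\tfrac12$ with $j=\lfloor(1-\eta)\Delta_*\rfloor$. All moments of $\nu(\Delta)-j$ are bounded. So (9) and Hölder's inequality give $\operatorname{Var}Z=o(1/N)$, and $F\sim1/((1-\eta)N\Delta_*)$.

For the lower bound we use (1) and (8) in three ranges.

* If $\Delta\le(1+\eta)\Delta_*$, the second term of (8) is at least $(1-o(1))/((1+\eta)N\Delta_*)$.
* If $(1+\eta)\Delta_*\le\Delta\le N\ln N$, let $j$ be the integer nearest to $\Delta$. By (9), $\operatorname{Var}Z\ge\mathsf P(\nu\ge j)\mathsf P(\nu<j)\ge N^{-1/(1+\eta)-o(1)}$. Hence $F\gg\ln N/N^2$.
* If $\Delta\ge N\ln N$, the Berry–Esseen theorem [12] for sums of draws gives $\mathsf P(\pm(\nu-\Delta)\ge\varepsilon\sqrt\Delta)\ge c$. Hence $F\ge c/N$.

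Letting $\eta\to0$, we obtain the following.

**Theorem 1.** *Let $k=1$ and fix $\tau>1$. As $N\to\infty$, for each fixed non-integer $\Delta$,*
$$F\sim\frac{n+1}{(\Delta+1)^2\,N}.$$
*Moreover,*
$$\inf_{\Delta>0}F\sim\frac{8\ln N}{N^2}.$$

### 4.2. Line with two or more impulses

Let $2\le k\le n$. If $k-1$ gaps are slightly above 1, then $I=n+1$. If $k-2$ gaps are slightly above 1 and one is slightly below 2, the last gap is near $L-k>1$, and $I=n$. Both configurations lie in $D_k$. By Lemma 2, small compact neighbourhoods of both have $\pi$-measure at least $c$.

One of the numbers $|n-\lambda_oL|$ and $|n+1-\lambda_oL|$ is at least $1/2$. Lemma 3 and (5) give $F\ge c\varepsilon^{-2}$.

For $k>n$, apply the same argument to a closed ball in $D_{n+1}$ and to the set of Lemma 6. This gives $F\ge c\varepsilon^{-1+\eta}$ for every $\eta>0$.

Finally, (6) bounds the mean duration of a step from below. So $\lambda_o\le C$ and $\mathsf E_\pi W^2\le C$. For finite $k$, Lemma 4 gives $F\le C\varepsilon^{-2}$. We have proved the main result.

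**Theorem 2.** *Fix $\tau>1$, a non-integer $\Delta>2$ and a capacity $2\le k\le\infty$. Then $F\to\infty$ as $N\to\infty$. More precisely:*

*(a) If $k<\Delta$, then $cN\le F\le CN$ for all large $N$.*

*(b) If $k>\Delta$, then for each $\eta>0$ we have $F\ge N^{1/2-\eta}$ for all large $N$. If $k$ is finite, also $F\le CN$.*

### 4.3. Exact constant for two impulses

For $k=2$ a nonempty line is described by $w=g_1$. By (2) and (3), within a cycle
$$w_0=1+\varepsilon\xi_0,\qquad w_{j+1}=L-w_j+\varepsilon\xi_{j+1},$$
and the line empties at the first index $J$ with $w_J>\Delta$. Call a function *symmetric* if it is invariant under $w\mapsto L-w$. Write $\langle\cdot\rangle$ for the average over $[1;\Delta]$.

#### 4.3.1. Stationary law

Let $\phi$ be smooth and symmetric, with $\phi$ and $\phi'$ bounded. Let $f$ be the symmetric solution of $f''=\phi$ with $f(1)=f(\Delta)=0$. Then $f(w_{j+1})=f(w_j-\varepsilon\xi_{j+1})$ and $f'(\Delta)=\frac12\int_1^\Delta\phi$.

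The overshoot $w_J-\Delta$ is at most $2\varepsilon\max_{j\le J}|\xi_j|$. By Wald's identity for $\sum\xi_j^8$, its second moment is $O(\varepsilon^2(1+\mathsf EJ)^{1/4})$. Taylor expansion and optional stopping yield
$$\varepsilon^2\,\mathsf E\sum_{j<J}\phi(w_j)=\mathsf E(w_J-\Delta)\int_1^\Delta\phi+O\big(\varepsilon^2(1+\mathsf EJ)^{1/4}+\varepsilon^3\mathsf EJ\big).$$

The event $J=1$ alone gives $\mathsf E(w_J-\Delta)\ge c\varepsilon$. Taking $\phi=1$, we find $\mathsf EJ\to\infty$, so the error is $o(\varepsilon^2\mathsf EJ)$. Dividing by the identity for $\phi=1$ gives $\mathsf E_\pi\phi(w)\to\langle\phi\rangle$. Thus the empty line has vanishing probability, and the symmetrized law of $w$ tends to the uniform law on $[1;\Delta]$.

#### 4.3.2. Variance

Below, $o(1)$ refers to the stationary $L^2$ norm, $w'$ is the next value of $w$, and functions of $w$ are zero at the empty line. A step contains $\lfloor w\rfloor+o(1)$ spikes, and $w'=L-w+o(1)$. The function $I(w)=\lfloor w\rfloor+\lfloor L-w\rfloor$ equals $n+1$ for $\{w\}<\theta$ and $n$ for $\{w\}>\theta$. By stationarity,
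$$2\bar\nu\to\langle I\rangle=\frac{n(n-1+2\theta)}{n-1+\theta},\qquad\lambda_o\to\frac{\langle I\rangle}{L}.$$
With $\psi(w)=\lfloor w\rfloor-\langle I\rangle w/L$, we get
$$W=\psi(w)+o(1)=\tfrac12\big(I(w)-\langle I\rangle\big)+\tfrac12\big(\psi(w)-\psi(w')\big)+o(1).$$

Let $G''=I-\langle I\rangle$ on $[1;\Delta]$, with $G(1)=G'(1)=0$. Then $G$ is symmetric and $G(\Delta)=G'(\Delta)=0$. Extend $G$ by zero. The discontinuities of $G''$ carry no mass in the limit, so
$$\varepsilon^{-2}\big(G(w')-G(w)\big)=-\varepsilon^{-1}\xi\,G'(w)+\tfrac12\xi^2G''(w)+o(1).$$
On steps from the empty line the left side is $O(\xi^2)$, so these steps contribute only to the $o(1)$ term. Combining the last two equations,
$$W=\varepsilon^{-1}\xi\,G'(w)-\tfrac12(\xi^2-1)G''(w)+(\text{telescoping terms})+o(1).$$

Now $\sigma$ is a seminorm that vanishes on telescoping terms. The first two terms are martingale differences, and the second has bounded variance. By Lemma 4 the remainder has $\sigma=o(1/\varepsilon)$. Therefore $\varepsilon^2\sigma^2(W)\to\langle G'^2\rangle$.

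Put $b=\theta(1-\theta)/(n-1+\theta)$. The function $G'$ is piecewise linear, with
$$G'(1+i)=-ib,\qquad G'(1+i+\theta)=(n-1-i)b,\qquad i=0,\dots,n-1.$$
Its mean square is $n(n-1)b^2/6$, both over the rising pieces and over the falling ones. Substitution into (5) gives the following.

**Theorem 3.** *Let $k=2$. Fix $\tau>1$ and $\Delta=n+\theta$, where $n\ge2$ and $0<\theta<1$. Then*
$$\lim_{N\to\infty}\frac FN=\frac{(n-1)\,\theta^2(1-\theta)^2}{3\,(n-1+\theta)(n-1+2\theta)}.$$

For example, at $\Delta=5/2$ a line with one impulse gives $F\sim12/(49N)$, and a line with two gives $F\sim N/144$.

## 5. Discussion

With one impulse, each delivery erases the whole past of the circuit. With two or more, the spacing of the impulses survives the deliveries. This spacing determines the number of spikes per round, and by (7) nothing restores it after a perturbation. Weaker noise then makes deviations of the rate last longer without making them smaller.

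The CV does not reveal the divergence. An ISI is stochastically at most $\Delta+T$, and its mean is $1/\lambda_o\ge c$. So the CV stays bounded, and the growth of $F$ comes from dependence between ISIs.

The results are asymptotic, and the constant in Theorem 3 is small. They make no claim about the low thresholds simulated in [16]. For $k\ge2$ we have not treated integer delays or $\Delta<2$. For $k>\Delta$ we expect $1/2$ to be the true exponent, but we have proved only that it is a lower bound.

### 5.1. Conclusions

For a BN with large threshold, memory $\tau>1$ and non-integer delay $\Delta>2$, the Fano factor tends to zero when the line holds one impulse. It tends to infinity for every larger capacity. In this regime the one-impulse convention decides whether the spike count is reliable.

## Appendix. Proof of Lemma 5

Constants here may depend on $A$. Put $B=\rho^{1/8}$ and truncate $\xi$ at $(\rho/A)^{1/8}$. This affects a run of $O(\rho^2)$ steps with probability $O(1/\rho)$. For now, treat the large gaps as if they always passed their tests without giving birth.

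While $\rho/A<r<2\rho$, we have $x,y\ge-B$ and $\max(x,y)\ge\rho/(2A)$. Suppose that a small gap, say $x$, fails. Then $|x|\le B$ and $y$ is of order $\rho$. By (2), $x$ is absorbed by its predecessor, $q-2$ regular steps follow, and in the next step the merged gap gives birth to one gap. We let the newborn gap inherit the name $x$.

These $q$ steps form an *exchange*. In units of $\varepsilon$, it consists of:

1. the noise of a regular step;
2. a payment $\omega\in\,]0;2B]$ from the predecessor to $x$, which makes $x=0$;
3. the transposition of $x$ and its predecessor on the ring;
4. noise from $q$ fresh draws, the last of which is the new value of $x$.

Part 3 leaves $r$ unchanged because $x=0$.

Stop after the first regular step or complete exchange that ends with $r\le\rho/A$ or $r\ge2\rho$. Let $t_*$ be the number of steps and $K$ the number of exchanges up to that moment.

### A.1. Duration and number of exchanges

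The sum $x+y$ stays between $c\rho$ and $C\rho$. It equals a martingale plus the payments made by large gaps. At least one in any $2q$ consecutive steps adds a fresh term $\pm\xi$ to this martingale. Payments only increase $(x+y)^2$. Optional stopping therefore gives
$$\mathsf Et_*\le C\rho^2,\qquad\mathsf E(\text{total payment by large gaps})\le C\rho.\tag{A.1}$$

After any payment, with conditional probability at least $c$, the same gap fails at its next two tests, each time with a payment of at least 1. The two payers are different, so one of them is large. Each such payment is counted in this way at most twice, and stopping affects only the last two exchanges. Hence
$$\mathsf EK\le C\rho.\tag{A.2}$$

### A.2. The logarithm of the radius

As in the theory of reflected Brownian motion in a wedge [15], we use the function $f=\ln r^2$. Its derivatives of order $j$ are $O(\rho^{-j})$. Direct differentiation shows that
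$$f_{xx}+f_{yy}-\kappa f_{xy}=0,\qquad\kappa=0,1.\tag{A.3}$$

Expand the change of $f$ due to each draw. The first-order terms have mean zero. Over a round of regular steps, the conditional means of the second-order terms add up to a multiple of (A.3), with error $O(B\rho^{-3})$. There are $O(K+1)$ draws outside such rounds, each contributing $O(\rho^{-2})$. Third-order terms are $O(B^3\rho^{-3})$ per draw. By (A.1) and (A.2), the noise changes $\mathsf Ef$ by $O(B^3/\rho)$ in total.

Consider the $i$th payment $\omega_i$. Let $z_i$ be the value of the other small coordinate at that moment. Let $s_i$ and $p_i$ indicate that the other small gap is, respectively, the successor or the predecessor of the failed one. At $x=0$ we have $f_x=\kappa/y$ and $f_y=2/y$, where $\kappa=s_i+p_i$. So this payment changes $f$ by
$$\omega_i\,\frac{s_i-p_i}{z_i}+O(B^2\rho^{-2}).\tag{A.4}$$

### A.3. Cancellation of the payments

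After the $i$th payment, the reborn coordinate performs the walk $\xi-\xi'+\xi''-\cdots$ until a subtraction makes it negative. Let $\tilde\omega_i$ be the resulting payment if no other gap were allowed to fail meanwhile. It is independent of the past, and its mean $\bar\omega\le2B$ does not depend on $i$.

This walk stays above $-2B$. By optional stopping, it reaches $\sqrt\rho$ before failing with probability at most $2B/\sqrt\rho$. The mean time until one of these two events is $O(B\sqrt\rho)$. So it survives $\rho$ rounds with probability $O(B/\sqrt\rho)$.

Call exchange $i$ *quick* if the same gap fails again within $\rho$ rounds, while the other small coordinate stays above $z_i/2$. For this definition, continue past $t_*$ if necessary. By the preceding bound and Doob's inequality, conditionally on the past,
$$\mathsf P(i\text{ not quick})\le CB\rho^{-1/2},\qquad \mathsf E\big(|z_{i+1}^{-1}-z_i^{-1}|;\ i\text{ quick}\big)\le C\rho^{-3/2}.\tag{A.5}$$

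Let $p_i^+$ indicate that the other small gap is the predecessor after the $i$th transposition. This is known at the $i$th payment. For a quick exchange,
$$\omega_{i+1}=\tilde\omega_i,\qquad s_{i+1}=p_i,\qquad p_{i+1}=p_i^+.$$
Shift the index by one, and use (A.2), (A.5) and the independence of $\tilde\omega_i$. This gives
$$\mathsf E\sum_{i\le K}\omega_i\frac{s_i-p_i}{z_i}
=\bar\omega\;\mathsf E\sum_{i\le K}\frac{p_i-p_i^+}{z_i}+O(B^2\rho^{-1/2}).$$
By (A.5) again, we may replace $p_i^+/z_i$ with $p_{i+1}/z_{i+1}$ for $i<K$, at a cost of the same order. The sum then telescopes to $O(1/\rho)$. So the terms (A.4) contribute $O(B^2\rho^{-1/2})$, and altogether
$$\mathsf Ef(X_{t_*})=f(X_0)+O(\rho^{-1/4}).$$

### A.4. Probability of the inner exit

Let $P$ be the probability of stopping with $r\le\rho/A$. Initially $r\le\rho$, and the overshoot at the exit is $O(B)$. Therefore
$$P\ln(\rho/A)+(1-P)\ln(2\rho)\le\ln\rho+O(\rho^{-1/4}),$$
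which gives $P\ge\ln2/\ln2A-O(\rho^{-1/4})$.

The run lasts more than $q$ steps, so every gap has been renewed by truncated draws. Hence $x,y\ge-(\rho/A)^{1/8}$ at the exit, and the inner exit is a $(\rho/A)$-state.

By (A.1) and the inequalities of Markov and Doob, we can choose $C_A$ so that, except with probability $1/(10\ln2A)$, we have $t_*\le C_A\rho^2$ and noise and payments move each large gap by at most $C_A\varepsilon\rho$. If $\delta_A$ is small, on this event the large gaps stay above $1+c$. Since all gaps sum to $L$, unmerged gaps stay below $2-c$ and merged ones below $3-c$. So the provisional treatment of the large gaps agrees with (2).

Since $\ln2-1/10>1/2$, a large $R$ completes the proof. ∎

## References

[1] A. Bacci, J.R. Huguenard, D.A. Prince, Functional autaptic neurotransmission in fast-spiking interneurons: a novel form of feedback inhibition in the neocortex, J. Neurosci. 23 (2003) 859–866.

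[2] P. Billingsley, Convergence of Probability Measures, Wiley, 1968.

[3] J. Foss, A. Longtin, B. Mensour, J. Milton, Multistability and delayed recurrent loops, Phys. Rev. Lett. 76 (1996) 708.

[4] J. Foss, F. Moss, J. Milton, Noise, multistability, and delayed recurrent loops, Phys. Rev. E 55 (1997) 4536.

[5] D. Goldobin, M. Rosenblum, A. Pikovsky, Controlling oscillator coherence by delayed feedback, Phys. Rev. E 67 (2003) 061119.

[6] V. Klinshov, D. Shchapin, O. D'Huys, Mode hopping in oscillating systems with stochastic delays, arXiv:2006.08726.

[7] K. Kravchuk, A. Vidybida, Firing statistics of inhibitory neuron with delayed feedback. II. Non-Markovian behavior, arXiv:1210.3229.

[8] J.A. Kromer, R.D. Pinto, B. Lindner, L. Schimansky-Geier, Noise-controlled bistability in an excitable system with positive feedback, arXiv:1410.1705.

[9] G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970) 520–527.

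[10] J. Ma, J. Wu, Multistability in spiking neuron models of delayed recurrent inhibitory loops, Neural Comput. 19 (2007) 2124.

[11] S.P. Meyn, R.L. Tweedie, Markov Chains and Stochastic Stability, Springer, 1993.

[12] V.V. Petrov, Sums of Independent Random Variables, Springer, 1975.

[13] O. Shchur, A. Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process, arXiv:2110.11161.

[14] W.L. Smith, Regenerative stochastic processes, Proc. R. Soc. Lond. A 232 (1955) 6–31.

[15] S.R.S. Varadhan, R.J. Williams, Brownian motion in a wedge with oblique reflection, Comm. Pure Appl. Math. 38 (1985) 405–443.

[16] A.K. Vidybida, K.G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, BioSystems 112 (2013) 224–232; arXiv:1107.3410.

[17] A. Vidybida, O. Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback, arXiv:1712.00359.
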